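# A square-root law for sparse Fisher's discriminant analysis with many classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse versions of Fisher's linear discriminant analysis assume that each of the $K-1$ discriminant components is sparse, with a support of its own. We ask how the errors of the components add up when the number $K$ of classes grows. We consider balanced Gaussian classes with an unknown, well-conditioned covariance matrix and bounded discriminant eigenvalues of a common order $\lambda$. Under $l_q$ sparsity, $0\le q\le1$, and for large enough sample size $n$, the minimax squared error of the discriminant subspace in the Schatten $r$-norm, $r\ge2$, is $K^{\max(2/r,1/2)}$ times the error per component. The bounds match up to constants when $q=1$ or $r\le4$, and up to $\sqrt{\log p}$ otherwise, where $p$ is the dimension. In particular, the factor for the operator norm is $\sqrt K$.

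The same factor governs the ratio of the misclassification rate to the optimal rate. Suppose that each component has at most $s$ nonzero entries and that $K\lambda\ge16\log n$. The ratio can be made to tend to one if $n\gg K^{3/2}s\log p$, and no rule achieves this uniformly unless $n\gg K^{3/2}s\sqrt{\log p}$. Two-class theory applied to each pair of classes gives $K^2s\log p$. The results require $s\ge2K$ or its $l_q$ analogue, $n\lambda\ge K\log p$, $K\ge\log p$ and $p\ge n^{3/2}$. The lower bounds hold for all procedures, whatever their running time. Our estimator uses the sparsity level and is not a polynomial-time algorithm.

**Short title:** A square-root law for sparse Fisher's LDA

## 1 Introduction

Fisher's linear discriminant analysis (LDA) separates $K$ classes by means of $K-1$ linear combinations $\alpha_1^Tx,\dots,\alpha_{K-1}^Tx$ of the features. When the dimension $p$ exceeds the sample size $n$, these components cannot be estimated without further structure. A common remedy is to suppose that each of them is sparse (Witten and Tibshirani, 2011; Clemmensen et al., 2011; Qi et al., 2015).

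Luo and Qi (2015) developed a theory for this approach under $l_1$ bounds on every $\alpha_k$ and every $\Sigma\alpha_k$, where $\Sigma$ is the within-class covariance matrix. They estimated the span of the vectors $\Sigma\alpha_k$ in the operator norm. They also proved asymptotic optimality in the sense of Shao et al. (2011): the ratio of the misclassification rate to the optimal rate tends to one. The number of classes is fixed in their theorems, and their constants come from an induction over the components.

Sharper theory has been built on other forms of sparsity. Cai and Liu (2011) assumed that the Bayes direction $\Sigma^{-1}(\mu_2-\mu_1)$ is sparse. Cai and Zhang (2019) found the minimax rates in that model and extended their method to fixed $K$. Mai et al. (2019) and Gaynanova (2020) used a support common to all directions. Bing et al. (2026) allowed $K$ to grow, with one sparse regression vector for each class. These assumptions describe sparse components poorly when $K$ is large. If each component has $s$ nonzero entries, a Bayes direction can have $(K-1)s$ of them. With $n/K$ observations per class, the two-class rate then becomes $K^2s\log p/n$.

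This paper asks how the errors of the $K-1$ components add up. If they were orthogonal, the squared operator-norm error of their span would equal the error of one component. If they were parallel, it would be $K$ times larger. The question matters for classification because the optimal error rate can be dominated by a single pair of classes, whose Bayes direction may involve all the components.

We show that the minimax factor is $\sqrt K$, up to at most $\sqrt{\log p}$, for every $l_q$ ball with $0\le q\le1$. Consequently, the sample size needed for asymptotic optimality with $s$-sparse components is $K^{3/2}s$ up to logarithms. These statements assume Gaussian classes, comparable and bounded discriminant eigenvalues, a sparsity level of at least $2K$, and the growth and signal conditions of Section 4. The square root arises as follows. A feature that enters about $\sqrt K$ components, each time at the noise level, cannot be told apart from an irrelevant feature. Yet many such features can all act on the same contrast between classes.

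The closest work on subspaces is that of Vu and Lei (2013). They introduced the corresponding notion of column sparsity in principal component analysis and conjectured its minimax rate in the Frobenius norm. Our result for $r=2$ is the counterpart of that rate for discriminant subspaces. Operator-norm rates are known when the components share one support, in which case they do not grow with the rank (Cai et al., 2015), and for matrices whose rows and columns are both sparse (Cai and Zhou, 2012). The threshold $\sqrt K$ is familiar from the detection of a sparse vector in $\mathbb R^K$ and the estimation of its sum (Collier et al., 2017). Our lower bound uses the second-moment calculation from that problem.

Section 2 sets out the notation and the model. Section 3 describes the estimator, and Section 4 states the results. The theorems are proved in Appendix A and the technical lemmas in Appendix B.

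## 2 Fisher's discriminant analysis

For a vector $v$, let $|v|$ be its Euclidean norm and $\|v\|_q^q=\sum_i|v_i|^q$. For $q=0$ this denotes the number of nonzero entries, and $v$ is *$s$-sparse* if that number is at most $s$. We write $\mathbb R^S$ for the vectors supported on $S$, $e_i$ for the coordinate vectors, and $\mathbf 1$ for a vector of ones.

For a matrix $A$, the Schatten norm $\|A\|_{(r)}$ is the $l_r$ norm of its singular values. Thus $\|A\|_F=\|A\|_{(2)}$ is the Frobenius norm and $\|A\|=\|A\|_{(\infty)}$ is the operator norm. The column space is $\mathrm{col}(A)$, and $\langle A,A'\rangle=\mathrm{tr}(A^TA')$. The standard normal distribution function is $\Phi$.

Class $i$ has distribution $N_p(\mu_i,\Sigma)$ and prior probability $1/K$. The training sample $\mathbf X$ contains $n/K$ observations from each class, and $n$ is a multiple of $3K$. Let $\bar\mu$ be the average of the class means, and put
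$$M=K^{-1/2}[\mu_1-\bar\mu,\dots,\mu_K-\bar\mu],\qquad B=MM^T.$$
The component $\alpha_k$ solves
$$\max_\alpha\ \alpha^TB\alpha\quad\text{subject to}\quad\alpha^T\Sigma\alpha=1,\quad\alpha^T\Sigma\alpha_j=0\ \ (j<k).\tag{2.1}$$
The maxima $\lambda_1\ge\dots\ge\lambda_{K-1}$ are the leading eigenvalues of $\Sigma^{-1/2}B\Sigma^{-1/2}$, and they will be assumed positive. The *class scores* $w_k=\lambda_k^{-1/2}M^T\alpha_k$ form an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^K$. The singular value decomposition of $\Sigma^{-1/2}M$ gives
$$F:=\Sigma^{-1}M=\sum_{k<K}\sqrt{\lambda_k}\,\alpha_kw_k^T,\qquad M=\sum_{k<K}\sqrt{\lambda_k}\,(\Sigma\alpha_k)w_k^T.\tag{2.2}$$

Let $P$ be the orthogonal projection onto the *discriminant subspace* $\mathrm{col}(F)=\mathrm{span}\{\alpha_k\}$. Let $Q$ be the orthogonal projection onto the *constraint subspace* $\mathrm{col}(M)=\mathrm{span}\{\Sigma\alpha_k\}$. This is the matrix $\mathbf Q_{K-1}$ of Luo and Qi (2015).

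The optimal rule chooses class $i$ when $\beta_{ji}^T\{x-(\mu_i+\mu_j)/2\}<0$ for all $j\ne i$, where
$$\beta_{ji}=\Sigma^{-1}(\mu_j-\mu_i)=\sqrt K\,F(e_j-e_i).$$
Its misclassification rate is $R_{OPT}$. For any rule $T$, let $R_T(\mathbf X)$ be its misclassification rate given the training sample. By (2.2), the distances $\Delta_{ij}=|\Sigma^{-1/2}(\mu_j-\mu_i)|$ satisfy
$$2K\lambda_{K-1}\le\Delta_{ij}^2\le2K\lambda_1.\tag{2.3}$$

## 3 Sparse Fisher's discriminant analysis with a correction step

To motivate the method, suppose that $\Sigma=I$, that the scores are known and that the components are $s$-sparse. Thresholding each $\sqrt{\lambda_k}\alpha_k$ separately gives a squared error of order $s\log p/n$ per component. However, the biases coincide when all components have entries somewhat below the threshold on the same features. The squared operator-norm error for $F$ is then of order $Ks\log p/n$. Thresholding each $F(e_j-e_i)$ separately gives the same order, because this vector can have $(K-1)s$ nonzero entries. We therefore fit the components first and then correct the fit along all class contrasts.

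Divide every class into three equal parts. For $l=1,2$, let $\widehat M_l$ be the sample version of $M$ computed from part $l$. Let $\widehat\Sigma_l$ be the pooled within-class covariance matrix of that part, which has $\nu=n/3-K$ degrees of freedom. The tuning parameters are an integer $s$ and two positive numbers $b$ and $\rho$.

### 3.1 The pilot estimate

Let $\mathcal F$ be the set of matrices $\sum_{k<K}a_ko_k^T$ in which every $a_k$ is $s$-sparse with $|a_k|\le b$, and the vectors $o_k\in\mathbb R^K$ are orthonormal. Let $\mathcal N$ be a smallest $n^{-1}$-net of $\mathcal F$ in the Frobenius norm. The pilot estimate is
$$\widetilde F=\arg\min_{F'\in\mathcal N}\ \Big\{\mathrm{tr}(F'^T\widehat\Sigma_1F')-2\langle\widehat M_1,F'\rangle\Big\}.\tag{3.1}$$

### 3.2 The correction and the classification rule

Put $V=\mathrm{col}(\widetilde F)$ and
$$\mathcal A=\{u:\ |u|\le1,\ u\in V+\mathbb R^S\text{ for some }S\text{ with }|S|\le s\}.$$
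Let $\|\cdot\|_{\mathcal A}$ be the norm whose unit ball is the convex hull of $\mathcal A$. For a $p\times K$ matrix $D$, define
$$\Omega(D)=\min\Big(\sum_{k=1}^K\|Do_k\|_{\mathcal A}^2\Big)^{1/2},$$
where the minimum is over orthonormal bases $o_1,\dots,o_K$ of $\mathbb R^K$. The final estimate $\widehat F$ solves
$$\min_{F'}\ \Omega(F'-\widetilde F)\quad\text{subject to}\quad\max_{u\in\mathcal A}\big|(\widehat M_2-\widehat\Sigma_2F')^Tu\big|\le\rho.\tag{3.2}$$
Since $\Omega$ is continuous and $\Omega(D)\ge\|D\|_F$, a solution exists whenever the constraint can be met. Otherwise we set $\widehat F=\widetilde F$.

The space $V$ is included in $\mathcal A$ for the following reason. Without gaps between the eigenvalues, the pilot need not recover any individual component. Nevertheless, $(F-\widetilde F)w_k=\sqrt{\lambda_k}\alpha_k-\widetilde Fw_k$ is always a sparse vector plus an element of $V$.

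Problem (3.2) is a Dantzig selector (Candès and Tao, 2007) built on an atomic norm (Chandrasekaran et al., 2012). The idea of penalizing the difference from a pilot is borrowed from transfer learning (Bastani, 2021; Li et al., 2022).

Running the same two steps with $I$ in place of $\widehat\Sigma_1$ and $\widehat\Sigma_2$ gives an estimate $\check M$ of $M$. Put $J=I-\mathbf 1\mathbf 1^T/K$. Let $\widehat P$ and $\widehat Q$ be the projections onto $(K-1)$-dimensional subspaces containing $\mathrm{col}(\widehat FJ)$ and $\mathrm{col}(\check MJ)$, respectively.

Finally, let $\bar x_i$ be the class means of the third part. The rule $\widehat T$ chooses class $i$ if
$$(e_j-e_i)^T\widehat F^T\{x-(\bar x_i+\bar x_j)/2\}<0\quad\text{for all }j\ne i,\tag{3.3}$$
and chooses class 1 if no class qualifies. Rule (3.3) has the pairwise linear form studied in Theorem 4.5 of Luo and Qi (2015).

## 4 Minimax rates and asymptotic optimality

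Fix a constant $c_0\ge4$. The symbols $c$, $C$ and $n_0$ denote positive constants that depend only on $c_0$. For $0\le q\le1$, the parameter space $\Theta=\Theta(q,\Lambda,\lambda)$ consists of all $(\mu_1,\dots,\mu_K,\Sigma)$ that satisfy the following condition.

**Condition 1.**

- (a) The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$.
- (b) $\lambda\le\lambda_{K-1}\le\lambda_1\le c_0\lambda$.
- (c) Some solution of (2.1) has $\|\alpha_k\|_q^q\le\Lambda$ and $\|\Sigma\alpha_k\|_q^q\le\Lambda$ for all $k$.

For $q=1$, $\Lambda$ bounds the quantity $\Lambda_p$ of Luo and Qi (2015). For $q=0$ it bounds the number of nonzero entries. The bound on $\Sigma\alpha_k$ is used only for estimating $M$ and $Q$. We impose no spacing between the eigenvalues, because a fixed relative spacing together with (b) would force $K$ to be bounded.

**Condition 2.**

- (a) $\Lambda\ge2K^{1-q/2}$, $\ K\log p/n\le\lambda\le c_0$, and $p\ge n$.
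- (b) $K\ge\log p$, $\ p\ge n^{3/2}$, and $n\ge n_0$.

Part (b) is needed only for the lower bounds. Define
$$\varepsilon^2=\Lambda\lambda^{q/2}\Big(\frac{\log p}n\Big)^{1-q/2},\qquad\ell_p=(\log p)^{(1-q)/2}.\tag{4.1}$$
Here $\varepsilon^2$ is the usual rate for estimating one vector $\sqrt{\lambda_k}\alpha_k$ in Gaussian noise of variance $1/n$. We take $s=\lceil n\varepsilon^2/\log p\rceil$, $b=c_0^{3/2}$ and $\rho=C_1\varepsilon$, where $C_1$ is a large constant depending only on $c_0$. Condition 2(a) implies
$$2K\le s\le2n\varepsilon^2/\log p.\tag{4.2}$$

**Theorem 4.1.** *Suppose that Conditions 1 and 2(a) hold and that $K\varepsilon^2\le c$. With probability at least $1-C/p$, for all $2\le r\le\infty$,*
$$\|\widehat F-F\|_{(r)}^2+\|\check M-M\|_{(r)}^2\le CK^{\max(2/r,\,1/2)}\varepsilon^2.$$

### 4.1 The discriminant and constraint subspaces

**Theorem 4.2.** *Suppose that Condition 2 holds and that $\varepsilon^2\le c\min(1/K,\lambda/\sqrt K)$. For all $2\le r\le\infty$,*
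$$c\Big(K^{2/r}+\frac{\sqrt K}{\ell_p}\Big)\frac{\varepsilon^2}\lambda\ \le\ \inf_{P'}\sup_\Theta E\|P'-P\|_{(r)}^2\ \le\ C\big(K^{2/r}+\sqrt K\big)\frac{\varepsilon^2}\lambda,$$
*where the infimum is over all estimators. The same bounds hold for $Q$. The upper bounds are attained by $\widehat P$ and $\widehat Q$.*

**Remark 1.**

1. For $r\le4$ the rate is exactly $K^{2/r}\varepsilon^2/\lambda$, as if the errors of the components were orthogonal. Beyond $r=4$ the exponent of $K$ stops decreasing.
2. For $q=1$ the bounds agree for every $r$. In the operator norm the rate is $\Lambda s_n/\sqrt\lambda$, where $s_n=\sqrt{K\log p/n}$. Theorem 4.4 of Luo and Qi (2015) gives $\Lambda^2s_n$ for fixed $K$, with a constant that depends on $K$.

### 4.2 The misclassification rate

A rule $T$ is asymptotically optimal if $R_T(\mathbf X)/R_{OPT}\to1$ in probability. Since the ratio is at least one, this is equivalent to $\mathcal R(T)\to0$, where
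$$\mathcal R(T)=E\min\Big\{1,\ \frac{R_T(\mathbf X)}{R_{OPT}}-1\Big\}.$$

**Theorem 4.3.** *Suppose that Condition 2 holds and that $K\lambda\ge16\log n$. Then*
$$c\min\Big\{1,\frac{K^{3/2}\varepsilon^2}{\ell_p}\Big\}\ \le\ \inf_T\sup_\Theta\mathcal R(T)\ \le\ C\min\{1,K^{3/2}\varepsilon^2\},$$
*where the infimum is over all classification rules, linear or not. The upper bound is attained by $\widehat T$.*

**Remark 2.**

1. Let $q=0$ in Theorem 4.3. Then $\widehat T$ is asymptotically optimal, uniformly over $\Theta$, if $K^{3/2}\Lambda\log p/n\to0$. No rule has this property unless $K^{3/2}\Lambda\sqrt{\log p}/n\to0$. For $q=1$ the necessary and sufficient condition is $K^3\lambda\Lambda^2\log p/n\to0$.
2. On $\Theta$, $\|\beta_{ji}\|_q^q$ can be of order $K\Lambda\lambda^{q/2}$. The usual rate for such a vector, with $n/K$ observations per class, is $K^{2-q/2}\varepsilon^2$. Theorem 4.3 improves on this by the factor $K^{(1-q)/2}$, and it shows that no improvement is possible for $q=1$.
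3. By Theorem 4.1 with $r=2$, the squared error in $\beta_{ji}$, averaged over all pairs of classes, is $O_p(K\varepsilon^2)$. The further factor $\sqrt K$ is the cost of the worst pair.
4. The lower bounds in both theorems hold even if $\Sigma=I$, the eigenvalues and the class scores are all known.

**Remark 3.** We have not removed the factor $\ell_p$ for $q<1$, and we do not know whether Theorem 4.3 can be attained in polynomial time for $q<1$. If $\Lambda<2K^{1-q/2}$, the upper bounds hold with $\Lambda$ raised to that value, but we do not claim that they are sharp there.

## Appendix A: Proofs of theorems

We use three standard concentration bounds (Vershynin, 2018, Theorems 4.4.5, 4.6.1 and 6.2.1). Let $Z$ be a $k\times K$ standard Gaussian matrix. Let $S_\nu=\nu^{-1}\sum_{i\le\nu}z_iz_i^T$ with independent $z_i\sim N(0,I_k)$, and let $A$ be a fixed matrix. For $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$:
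$$\|Z\|\le C\sqrt{k+K+x},\qquad\|S_\nu-I\|\le C\sqrt{(k+x)/\nu}\quad(k+x\le\nu),\tag{A.1}$$
$$|\langle S_\nu-I,A\rangle|\le C\|A\|_F\sqrt{x/\nu}\quad(x\le\nu).\tag{A.2}$$
With $k=p$, the matrix $\widehat M_l-M$ is distributed as $\sqrt{3/n}\,\Sigma^{1/2}ZJ$, and $\widehat\Sigma_l$ as $\Sigma^{1/2}S_\nu\Sigma^{1/2}$.

Integrating Mills' inequalities $x\le\Phi'(x)/\Phi(-x)\le x+1/x$ gives, for $h\ge0$,
$$e^{-h}\Phi(-x)\le\Phi\big(-\sqrt{x^2+h}\big)\le e^{-h/2}\Phi(-x).\tag{A.3}$$
The left inequality holds for $x\ge1$ and the right one for $x\ge0$.

The following lemmas are proved in Appendix B.

**Lemma 1.** *Under Conditions 1 and 2(a), $\sqrt{\lambda_k}\alpha_k=a_k'+a_k''$, where $a_k'$ is $s$-sparse with $|a_k'|\le b$, and $a_k''$ is a convex combination of $s$-sparse vectors of norm at most $C\varepsilon$. The same holds for $\sqrt{\lambda_k}\Sigma\alpha_k$.*

**Lemma 2.** *Under the conditions of Theorem 4.1, $\|\widetilde F-F\|_F^2\le CK\varepsilon^2$ with probability at least $1-C/p$. The same holds for the pilot estimate of $M$.*

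**Lemma 3.** *Let $R_\cup=K^{-1}\sum_{i\ne j}\Phi(-\Delta_{ij}/2)$ and $\Delta=\min_{i\ne j}\Delta_{ij}$. Then*
$$(1-Ke^{-\Delta^2/32})R_\cup\le R_{OPT}\le R_\cup.$$

**Lemma 4.** *Let $\psi:\mathbb R^p\to\{-1,1\}$ be a rule for the two equally likely classes $N(\pm v,I)$, and write its error rate as $\{1+\eta(\psi,v)\}\Phi(-|v|)$. If $|v|=|v'|>0$, then*
$$\eta(\psi,v)+\eta(\psi,v')\ge|v-v'|^2/4.$$

Lemma 4 is a relative-error form of a device used by Azizyan et al. (2013) and Cai and Zhang (2019).

### A.1 Proof of Theorem 4.1

Condition on the first part of the sample, and suppose that the bound in Lemma 2 holds. Then $V$ is fixed. There are at most $p^{2s}$ subspaces $V+\mathrm{col}(F)+\mathbb R^{S\cup S'}$ with $|S|=|S'|=s$, and by (4.2) each has dimension at most $3s$. Apply (A.1) on each of them with $x=(2s+1)\log p$. With probability at least $1-C/p$,
$$|(\widehat M_2-M)^Tu|\le C\varepsilon|u|,\qquad|u^T(\widehat\Sigma_2-\Sigma)u'|\le C\varepsilon|u||u'|\tag{A.4}$$
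whenever $u$ and $u'$ lie in one of these subspaces. We have
$$\widehat M_2-\widehat\Sigma_2F=(\widehat M_2-M)-(\widehat\Sigma_2-\Sigma)F,\qquad\|F\|\le c_0^{3/2}.$$
Hence $F$ satisfies the constraint in (3.2) if $C_1$ is large enough.

Next we bound $\Omega(F-\widetilde F)$, using the basis $w_1,\dots,w_{K-1}$ and $w_K=\mathbf 1/\sqrt K$. For $k<K$, Lemma 1 gives
$$(F-\widetilde F)w_k=(a_k'-\widetilde Fw_k)+a_k''.$$
The first term lies in some $V+\mathbb R^S$ with $|S|\le s$, so its $\mathcal A$-norm equals its Euclidean norm. The second satisfies $|a_k''|\le\|a_k''\|_{\mathcal A}\le C\varepsilon$. Therefore
$$\|(F-\widetilde F)w_k\|_{\mathcal A}\le|(F-\widetilde F)w_k|+C\varepsilon.$$
This also holds for $k=K$, because $Fw_K=0$ and $\widetilde Fw_K\in V$. Put $D_1=\widehat F-\widetilde F$ and $D_2=F-\widetilde F$. By Lemma 2 and the definition of $\widehat F$,
$$\Omega(D_1)\le\Omega(D_2)\le\|D_2\|_F+C\sqrt K\varepsilon\le C\sqrt K\varepsilon.\tag{A.5}$$

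Let $\Gamma=\widehat F-F=D_1-D_2$. Both $\widehat F$ and $F$ satisfy the constraint, so $|\Gamma^T\widehat\Sigma_2h|\le2\rho\|h\|_{\mathcal A}$ for every $h\in\mathbb R^p$. Let $o_{i1},\dots,o_{iK}$ be a basis attaining $\Omega(D_i)$. Then
$$\|\Gamma^T\widehat\Sigma_2D_i\|_F^2=\sum_k|\Gamma^T\widehat\Sigma_2D_io_{ik}|^2\le4\rho^2\,\Omega(D_i)^2.$$
Together with (A.5), this gives $\|\Gamma^T\widehat\Sigma_2\Gamma\|_F\le C\sqrt K\varepsilon^2$.

It remains to replace $\widehat\Sigma_2$ by $\Sigma$. By (A.4) and bilinearity,
$$|h^T(\widehat\Sigma_2-\Sigma)h'|\le C\varepsilon\|h\|_{\mathcal A}\|h'\|_{\mathcal A}\quad\text{for all }h,h'.$$
Take $h=D_io_{ik}$ and $h'=D_jo_{jl}$, and sum the squares over $k$ and $l$. This yields
$$\|D_i^T(\widehat\Sigma_2-\Sigma)D_j\|_F\le C\varepsilon\,\Omega(D_i)\Omega(D_j)\le CK\varepsilon^3\le C\sqrt K\varepsilon^2,$$
where the last step uses $K\varepsilon^2\le c$. Consequently,
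$$\|\Gamma\|_{(4)}^2=\|\Gamma^T\Gamma\|_F\le c_0\|\Gamma^T\Sigma\Gamma\|_F\le C\sqrt K\varepsilon^2.$$

For $r\ge4$ we have $\|\Gamma\|_{(r)}\le\|\Gamma\|_{(4)}$. For $r\le4$, Hölder's inequality gives $\|\Gamma\|_{(r)}^2\le K^{2/r-1/2}\|\Gamma\|_{(4)}^2$. The proof for $\check M$ is the same, without the terms that involve $\widehat\Sigma_2-\Sigma$. ∎

### A.2 A family of distributions for the lower bounds

Assume Condition 2 and take $\Sigma=I$. Since $K\ge\log p\ge\log n_0$, we may suppose that $K$ is large.

*The class scores.* Let $d=\lfloor K/2\rfloor-1$, so that $K/3\le d\le K/2$. Put
$$f_0=(e_1-e_2)/\sqrt2,\qquad f_j=(e_{2j+1}+e_{2j+2})/\sqrt2\quad(1\le j\le d).$$
The space $\mathcal S=\mathrm{span}\{f_0,\dots,f_d\}\cap\mathbf 1^\perp$ has dimension $d$ and contains $f_0$. Choose a $K\times d$ matrix $U_1$ whose columns form an orthonormal basis of $\mathcal S$ with
$$U_1^Tf_0=y:=d^{-1/2}\mathbf 1.$$
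Let the columns of $U_2$ complete it to an orthonormal basis of $\mathbf 1^\perp$. From the definition of the $f_j$,
$$U_1^T(e_1+e_2)=0,\qquad|U_1^T(e_i-e_j)|^2\le1\ \text{ unless }\{i,j\}=\{1,2\}.\tag{A.6}$$

*The means.* For a $(p-K+1)\times d$ matrix $H$, let $W=\chi(\lambda I-H^TH)$, where $\chi(x)=\max(x,\lambda/2)^{1/2}$ is applied to the eigenvalues. Define
$$M=\begin{pmatrix}WU_1^T\\\sqrt{3\lambda}\,U_2^T\\HU_1^T\end{pmatrix},\qquad\mu_i=\sqrt K\,Me_i.\tag{A.7}$$
The block $W$ serves to make the components exactly orthogonal.

*The prior on $H$.* We use two settings of an integer $m$ and an amplitude $\tau$:
$$\text{(I)}\ \ m=1,\ \ \tau^2=\tfrac1{10}\log p;\qquad\quad\text{(II)}\ \ m=\big\lceil\tfrac1{10}\sqrt{d\log p}\,\big\rceil,\ \ \tau=1.$$
Setting (I) is used only when $K\varepsilon^2\le1$. In (II) we have $m\le\sqrt{d\log p}/5$. In both settings $m\le d$ and
$$m\tau^2\le\sqrt{K\log p}/7\le\sqrt{n\lambda}/7.\tag{A.8}$$
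Put
$$\kappa=\Big\lfloor\frac dm\Big\rfloor,\qquad t=\min\Big\{\frac\Lambda2\Big(\frac{n\lambda}{\tau^2}\Big)^{q/2},\ \frac{n\lambda}{30m\tau^2}\Big\},\qquad N=\Big\lfloor\frac{t\kappa}{10}\Big\rfloor,\qquad\gamma=\frac{tm\tau^2}n.$$
Condition 2(a) and (A.8) give $t\ge\sqrt K$, so $N\ge t\kappa/20$. Also $N\le n$. In (I) this follows from $t\le2n\varepsilon^2/\log p$, and in (II) from $N\le n\lambda d/(300m^2)\le n\lambda/(3\log p)$. By (4.1), we have $\gamma\le\lambda/30$ and
$$\gamma\ge\min\Big\{\frac{\varepsilon^2}{20},\frac\lambda{30}\Big\}\ \text{ in (I)},\qquad\gamma\ge\min\Big\{\frac{\sqrt K\varepsilon^2}{36\,\ell_p},\frac\lambda{30}\Big\}\ \text{ in (II)}.\tag{A.9}$$

Form $N$ disjoint bins of rows of $H$, each of size $L=\lfloor(p-K+1)/N\rfloor\ge p^{1/3}/2$. Form $m$ disjoint groups of $\kappa$ columns. In each bin, choose one *active* row. In that row, choose one column from each group and set the entry there to $\tau/\sqrt n$. All choices are uniform and independent, and all other entries are zero. Since $\kappa\ge d/(2m)$, every realization satisfies
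$$\|H\|_F^2=\frac{Nm\tau^2}n\ge\frac{\gamma\kappa}{20},\qquad|Hy|^2=\frac{Nm^2\tau^2}{dn}\ge\frac\gamma{40}.\tag{A.10}$$

*Membership in $\Theta$.* Let $\mathcal G$ be the event that each column of $H$ has at most $t$ nonzero entries. These counts are binomial with means at most $t/10$. By Chernoff's bound, $\Pr(\mathcal G^c)\le K(e/10)^t\le1/4$.

The squared operator norm of a matrix is at most its largest absolute column sum times its largest absolute row sum. So on $\mathcal G$,
$$\|H\|^2\le\gamma\le\lambda/30,\qquad W^2+H^TH=\lambda I,\qquad M^TM=\lambda U_1U_1^T+3\lambda U_2U_2^T.\tag{A.11}$$
Thus the discriminant eigenvalues are $3\lambda$ and $\lambda$. As components for $3\lambda$ we may take coordinate vectors. For $\lambda$ we may take the vectors with blocks $\lambda^{-1/2}(We_k,\,0,\,He_k)$. These satisfy
$$\|\alpha_k\|_q^q\le d^{1-q/2}+t\{\tau^2/(n\lambda)\}^{q/2}\le\Lambda.$$
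Hence the parameter lies in $\Theta$ on $\mathcal G$.

The next lemma says that the active rows cannot be found.

**Lemma 5.** *Let $G$ denote either $H$ or $Hy$, and let $G'$ be any estimator of it. Under the joint law of $H$ and $\mathbf X$, with probability at least $1/2$, the event $\mathcal G$ occurs and $\|G'-G\|_F\ge\|G\|_F/2$.*

### A.3 Proof of Theorem 4.2

*Upper bound.* Since $FJ=F$, we have $(I-\widehat P)F=(I-\widehat P)(F-\widehat F)J$. The smallest nonzero singular value of $F$ is at least $\sqrt{\lambda/c_0}$. As $\widehat P$ and $P$ have the same rank,
$$\|\widehat P-P\|_{(r)}\le2\|(I-\widehat P)P\|_{(r)}\le2\sqrt{c_0/\lambda}\,\|\widehat F-F\|_{(r)}.$$
Now apply Theorem 4.1. Its exceptional event contributes at most $CK^{2/r}/p\le CK^{2/r}\varepsilon^2/\lambda$ to the risk. The argument for $\widehat Q$ is identical.

*Lower bound.* In the family (A.7) we have $P=Q$. For a $p\times p$ matrix $A$, let $A^\circ$ be the block formed by its last $p-K+1$ rows and its first $d$ columns. On $\mathcal G$, (A.11) gives
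$$P^\circ=HW/\lambda,\qquad\|W/\sqrt\lambda-I\|\le\gamma/\lambda\le1/30.$$
Given an estimator $P'$, put $H'=\sqrt\lambda\,P'^\circ$. Then
$$H'-H=\sqrt\lambda\,(P'-P)^\circ+H(W/\sqrt\lambda-I).\tag{A.12}$$

In setting (I), apply Lemma 5 to $H'$. With probability at least $1/2$, $\mathcal G$ occurs and
$$\sqrt\lambda\,\|(P'-P)^\circ\|_F\ge(1/2-1/30)\|H\|_F.$$
The block has $d$ columns and $\kappa=d$. Hölder's inequality and (A.10) therefore give
$$\|P'-P\|_{(r)}^2\ge d^{2/r-1}\|(P'-P)^\circ\|_F^2\ge cK^{2/r}\gamma/\lambda.$$

In setting (II), apply Lemma 5 to $H'y$. By (A.10)–(A.12), with probability at least $1/2$, $\mathcal G$ occurs and
$$\sqrt\lambda\,\|P'-P\|_{(r)}\ge\sqrt\lambda\,\|P'-P\|\ge\frac{|Hy|}2-\frac{\|H\|}{30}\ge\Big(\frac1{13}-\frac1{30}\Big)\sqrt\gamma.$$

The maximum risk over $\Theta$ is at least the prior expectation of the loss on $\mathcal G$. Since $\sqrt K\varepsilon^2\le c\lambda$, the first term attains each minimum in (A.9). The two settings thus give the two terms of the lower bound. ∎

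### A.4 Proof of Theorem 4.3

*Upper bound.* Put $\delta=K^{3/2}\varepsilon^2$. We may assume that $\delta$ is smaller than a suitable constant, so that Theorem 4.1 applies. Condition on the first two parts of the sample, and suppose that its conclusion holds. Fix $i\ne j$, and put
$$a=\Sigma^{-1/2}(\mu_j-\mu_i),\qquad\widehat a=\sqrt K\,\Sigma^{1/2}\widehat F(e_j-e_i).$$
Theorem 4.1 with $r=\infty$ gives $|\widehat a-a|^2\le C\delta$, while (2.3) gives $32\log n\le|a|^2\le CK$. So $\widehat a^Ta>0$. The distance from $a$ to the line through $\widehat a$ is at most $|\widehat a-a|$, and hence
$$(\widehat a^Ta)^2/|\widehat a|^2\ge|a|^2-C\delta.$$

Let $x$ come from class $i$. Jointly over $x$ and the third part of the sample,
$$\Sigma^{-1/2}\{x-(\bar x_i+\bar x_j)/2\}\sim N\big(-a/2,\ \{1+3K/(2n)\}I\big).$$
The $j$-th inequality in (3.3) therefore fails with probability $\Phi(-z)$, where $z>0$ and
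$$z^2=\frac{(\widehat a^Ta)^2}{4|\widehat a|^2\{1+3K/(2n)\}}\ge\frac{|a|^2}4-C\delta-\frac{CK^2}n\ge\frac{|a|^2}4-C'\delta.$$
The last step uses (4.2). By (A.3), $\Phi(-z)\le e^{C'\delta}\Phi(-\Delta_{ij}/2)$. Summing over $i$ and $j$ and using Lemma 3, we obtain
$$E\{R_{\widehat T}(\mathbf X)\mid\text{first two parts}\}\le e^{C'\delta}R_\cup\le\frac{e^{C'\delta}}{1-K/n}R_{OPT}\le(1+C\delta)R_{OPT}.$$
Hence $\mathcal R(\widehat T)\le C\delta+C/p\le C''\delta$.

*Lower bound.* Use setting (II) and work on $\mathcal G$. By (A.6), the midpoint of $\mu_1$ and $\mu_2$ does not depend on $H$. Put $v=(\mu_1-\mu_2)/2=\sqrt{K/2}\,Mf_0$. Then $|v|^2=K\lambda/2$, and the last block of $v$ is $\sqrt{K/2}\,Hy$.

By (A.6) and (A.11), every other pair of classes has $\Delta_{ij}^2/4\ge|v|^2+K\lambda/2$. Lemma 3 and (A.3) give
$$R_{OPT}\le\frac2K\Phi(-|v|)\big(1+K^2e^{-K\lambda/4}\big)\le\frac2K\Phi(-|v|)(1+n^{-2}).$$
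Given a rule $T$, move the origin to the midpoint, and set $\psi=1$ where $T$ chooses class 1 and $\psi=-1$ elsewhere. The errors on classes 1 and 2 alone show that
$$R_T(\mathbf X)\ge\frac2K\{1+\eta(\psi,v)\}\Phi(-|v|).$$
Therefore
$$R_T(\mathbf X)/R_{OPT}-1\ge\eta(\psi,v)/2-n^{-2}.\tag{A.13}$$

Let $v'$ minimize $\eta(\psi,\cdot)$ over the finitely many values that $v$ takes on $\mathcal G$. This is an estimator, and Lemma 4 gives $|v'-v|^2\le8\eta(\psi,v)$. Apply Lemma 5 to the last block of $\sqrt{2/K}\,v'$. With probability at least $1/2$, $\mathcal G$ occurs and
$$\eta(\psi,v)\ge K|Hy|^2/64\ge K\gamma/2560.$$
Since $K\gamma\ge1/n$, the term $n^{-2}$ in (A.13) is negligible. The result follows from (A.9) and $K\lambda\ge1$. ∎

## Appendix B: Proofs of technical lemmas

**Proof of Lemma 1.** Let $a$ be either of the two vectors. Then $|a|^2\le c_0\lambda_k\le b^2$. If $q=0$, take $a_k''=0$.

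Otherwise put $\theta=\sqrt{c_0\log p/n}$, so that $\|a\|_q^q\le\Lambda(c_0\lambda)^{q/2}\le s\theta^q$. Let $a_k'$ retain the $s$ entries of $a$ that are largest in absolute value. The remainder satisfies
$$\|a_k''\|_\infty\le\theta,\qquad\|a_k''\|_1\le\theta^{1-q}\|a\|_q^q\le s\theta.$$
The extreme points of the polytope defined by these two bounds are $s$-sparse. Their norms are at most $\sqrt s\,\theta\le C\varepsilon$. ∎

**Proof of Lemma 2.** Choose the supports, and then cover the nonzero entries and the scores separately. This gives
$$\log|\mathcal N|\le C(Ks\log p+K^2\log n)\le CKn\varepsilon^2,$$
by (4.2) and $p\ge n$. For $F'\in\mathcal N$, put $D=F'-F$ and $\|D\|_\Sigma=\|\Sigma^{1/2}D\|_F$. Up to a term that does not depend on $F'$, the criterion in (3.1) equals
$$\mathrm{tr}(D^T\widehat\Sigma_1D)-2\langle\widehat M_1-M,D\rangle+2\langle(\widehat\Sigma_1-\Sigma)F,D\rangle.\tag{B.1}$$

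The first inner product is centered Gaussian with variance at most $3\|D\|_\Sigma^2/n$. For the other two terms, apply (A.2) with
$$A=\Sigma^{1/2}DD^T\Sigma^{1/2}\quad\text{and}\quad A=\Sigma^{1/2}DF^T\Sigma^{1/2}.$$
Their Frobenius norms are at most $\|D\|_\Sigma^2$ and $c_0\|D\|_\Sigma$, respectively. Take $x=\log|\mathcal N|+\log p$, which is a small multiple of $\nu$ because $K\varepsilon^2\le c$. With probability at least $1-C/p$, for every $F'\in\mathcal N$, (B.1) differs from $\|D\|_\Sigma^2$ by at most
$$\tfrac14\|D\|_\Sigma^2+C\sqrt K\varepsilon\|D\|_\Sigma\le\tfrac12\|D\|_\Sigma^2+C'K\varepsilon^2.$$
By Lemma 1, some $F'\in\mathcal N$ has $\|D\|_\Sigma^2\le CK\varepsilon^2$. Comparing $\widetilde F$ with this element proves the claim. For $M$, the quadratic term is $\|D\|_F^2$ and only the Gaussian term is random. ∎

**Proof of Lemma 3.** Fix $i$, and let $a_j=\Sigma^{-1/2}(\mu_j-\mu_i)$ and $z\sim N(0,I)$. On class $i$, the optimal rule errs on the union of the events $E_j=\{a_j^Tz\ge|a_j|^2/2\}$, $j\ne i$. This gives the upper bound.

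For $j\ne l$, put $\sigma=|a_j|^2+|a_l|^2$. On $E_j\cap E_l$ we have $(a_j+a_l)^Tz\ge\sigma/2$. Moreover,
$$|a_j+a_l|^2=2\sigma-|a_j-a_l|^2\le2\sigma-\Delta^2.$$
If $a_j+a_l=0$, the intersection is empty. Otherwise
$$\frac{\sigma^2}{4|a_j+a_l|^2}\ge\frac{\sigma^2}{4(2\sigma-\Delta^2)}\ge\frac\sigma8+\frac{\Delta^2}{16}.$$
By (A.3),
$$\Pr(E_j\cap E_l)\le e^{-\Delta^2/32}\Phi\big(-\sqrt{\sigma/8}\big)\le e^{-\Delta^2/32}\{\Pr(E_j)+\Pr(E_l)\}.$$
Bonferroni's inequality gives $\Pr(\bigcup_jE_j)\ge(1-Ke^{-\Delta^2/32})\sum_j\Pr(E_j)$. Averaging over $i$ completes the proof. ∎

**Proof of Lemma 4.** Let $z\sim N(0,I)$. The error rate of $\psi$ exceeds $\Phi(-|v|)$ by
$$e^{-|v|^2/2}\,E\big[|\sinh(v^Tz)|\,\mathbf 1\{\psi(z)\ne\mathrm{sign}(v^Tz)\}\big].$$
Use $|\sinh x|\ge|x|$ and $\Phi(-|v|)\le e^{-|v|^2/2}/(\sqrt{2\pi}|v|)$. Where $v^Tz$ and $v'^Tz$ have opposite signs, $\psi$ disagrees with one of them. Hence
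$$\eta(\psi,v)+\eta(\psi,v')\ge\sqrt{2\pi}\,|v|\,E\big[\min(|v^Tz|,|v'^Tz|)\,\mathbf 1\{(v^Tz)(v'^Tz)<0\}\big].$$
Let $\vartheta$ be the angle between $v$ and $v'$. In polar coordinates in a plane containing both, the expectation equals
$$|v|\sqrt{\frac\pi2}\cdot\frac4{2\pi}\int_0^{\vartheta/2}\sin x\,dx.$$
The lower bound is therefore $2|v|^2\{1-\cos(\vartheta/2)\}$, which is at least $|v|^2\sin^2(\vartheta/2)=|v-v'|^2/4$. ∎

**Proof of Lemma 5.** Since $\Sigma=I$ is known, the sample class means are sufficient. After scaling, they form the matrix $\sqrt n\,M+Z$ with $Z$ standard Gaussian. Multiply it on the right by the orthogonal matrix $[U_1,U_2,\mathbf 1/\sqrt K]$. The only blocks whose distributions depend on $H$ are $\sqrt n\,W+Z_1$ and $\sqrt n\,H+Z_2$, where $Z_1$ and $Z_2$ are independent and standard Gaussian.

Fix a bin. We show that no procedure identifies its active row with probability greater than $1/8$, even if the rows of $H$ in all other bins are revealed.

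Let $h^T$ be the active row, and let $W_0$ be the value of $W$ when this row is set to zero. The function $\chi$ has Lipschitz constant $(2\lambda)^{-1/2}$. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm, as one sees by expanding in the two eigenbases. By (A.8),
$$\sqrt n\,\|W-W_0\|_F\le\frac{\sqrt n\,|h|^2}{\sqrt{2\lambda}}=\frac{m\tau^2}{\sqrt{2n\lambda}}\le\frac1{7\sqrt2}.$$
The total variation distance between $N(a,I)$ and $N(a',I)$ is at most $|a-a'|/\sqrt{2\pi}$. So replacing $W$ by $W_0$ changes the probability of success by less than $1/16$.

After this replacement, only the $L$ observed rows of the bin carry information. The inactive ones are $N(0,I_d)$. Let $\varrho$ be the density of the active one with respect to $N(0,I_d)$, averaged over its random columns. Let $E_0$ denote expectation under pure noise. Two independent choices of columns agree in each group with probability $1/\kappa$, so
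$$E_0\varrho^2=\Big(1+\frac{e^{\tau^2}-1}\kappa\Big)^m.$$
This is at most $p^{1/10}$ in setting (I), and at most $\exp(4m^2/d)\le p^{4/25}$ in setting (II). In both cases it is at most $p^{1/6}$. The best guess of the active row succeeds with probability
$$\frac1LE_0\max_{l\le L}\varrho(z_l)\le\Big(\frac{E_0\varrho^2}L\Big)^{1/2}\le\sqrt2\,p^{-1/12}\le\frac1{16}.$$
This proves the bound $1/8$.

Now, in each bin, guess the row of $G'$ with the largest norm. By Markov's inequality, with probability at least $3/4$ at least half of the guesses are wrong. All active rows of $G$ have the same norm $g$. In a bin with a wrong guess, let $x$ be the norm of $G'$ on the active row. The squared error in that bin is at least $(g-x)^2+x^2\ge g^2/2$. Hence, with probability at least $3/4$,
$$\|G'-G\|_F^2\ge Ng^2/4=\|G\|_F^2/4.$$
Since $\Pr(\mathcal G)\ge3/4$, the lemma follows. ∎
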